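# On the Role of Exactness in the Blowup of Reduced SDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining two reduced (canonical) Sentential Decision Diagrams with a Boolean operator can produce a reduced SDD of exponential size. We ask whether this blowup survives when the result may have two-sided additive error ε. We show that it disappears on balanced vtrees, and more generally when every left subtree is at most a constant factor larger than its sibling. On such a vtree, an SDD of size at most N over at most N variables can be approximated by a reduced SDD in time polynomial in N/ε. The same holds for arbitrary vtrees if one may change the vtree and add log(1/ε) + log log N + O(1) variables on which the input does not depend. The leading term is optimal: with only log(1/ε) − 3 log log(1/ε) such variables, some inputs require superpolynomial size on every vtree. If false positives are forbidden, exponential size can be required regardless of the vtree and the number of added variables.

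## Introduction

The Sentential Decision Diagram (SDD) comes in two forms (Darwiche 2011). Unreduced SDDs can be conjoined and disjoined in polytime by an `Apply` function. Reduced SDDs are canonical, which makes them the form used in practice. Van den Broeck and Darwiche (2014) showed that the two advantages conflict: on a fixed vtree, conjoining a reduced SDD with one literal can increase its size exponentially. They recovered a polytime `Apply` for *bounded* vtrees, whose left subtrees have constant size. This class excludes the balanced vtrees used in their experiments. The more recent Tree Decision Diagrams have both canonicity and a polytime `Apply` (Capelli et al. 2026), but they are at most quasipolynomially smaller than OBDDs (Berkholz, Micun, and Razgon 2026).

The blowup has an unusual cause. Reduction merges two elements of a decision node when their subs are *exactly* equivalent, and a disagreement on a single instantiation prevents the merge. This suggests a question: is the reduced SDD large because the function is hard, or would every such function become easy after a slight perturbation?

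Approximation has been studied for other languages. It helps OBDDs on certain classifiers (Chubarian and Turán 2020), while other functions remain hard for OBDDs (Bollig, Sauerhoff, and Wegener 2002) and for d-DNNFs (de Colnet and Mengel 2020). The d-DNNF bounds apply equally to both forms of SDD, so they do not measure the cost of reduction. Closer to our question is a device of Van den Broeck and Darwiche, also used by Bova (2016) and Kahdian et al. (2027), which keeps subs distinct by giving each a selector variable. Those constructions treat the root of a particular SDD whose primes already have small reduced SDDs. They add linearly many variables and do not aim to approximate the original function.

We show that a slight perturbation removes the blowup for *every* SDD on a *proportional* vtree, a class that contains both bounded and balanced vtrees. The vtree is kept and no variable is added. On other vtrees, the answer depends on the number of *spare* variables, which occur in the vtree although the function does not depend on them. If the vtree may be rearranged, log(1/ε) + log log N + O(1) spare variables suffice for error ε and input size N. We prove a lower bound, valid for all vtrees, that matches the leading term. The same bound shows that errors in both directions are needed.

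## Background

Bold upper-case letters denote sets of variables, and bold lower-case letters denote instantiations. Logarithms are in base 2. For a Boolean function g, we write Pr[g] for the fraction of instantiations that satisfy it.

### Reduced and Unreduced SDDs

A *vtree* is a full binary tree whose leaves are variables. We write (L, R) for the vtree with left subtree L and right subtree R. An SDD is a constant, a literal, or a *decision node* at some vtree node v. A decision node is a set of *elements* $(p_i,s_i)$ and represents $\bigvee_i p_i\wedge s_i$. The *primes* $p_i$ are SDDs over the left subtree of v, and the *subs* $s_i$ are SDDs over its right subtree. The primes form a *partition*: they are consistent, mutually exclusive and exhaustive. The *size* of an SDD is its total number of elements.

An SDD is *compressed* if the subs of each decision node are pairwise inequivalent. *Trimming* replaces nodes $\{(\top,\alpha)\}$ and $\{(\alpha,\top),(\neg\alpha,\bot)\}$ by α. A compressed and trimmed SDD is *reduced*. We use the following facts (Darwiche 2011).

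- A function has a unique compressed decomposition at v. Its subs are the distinct functions obtained by instantiating the left variables, and each prime collects the instantiations that yield its sub.
- A function has a unique reduced SDD on each vtree. It is obtained from any compressed SDD by trimming and merging identical nodes.
- A decision node is negated by negating its subs.
- On a *right-linear* vtree, where every left child is a leaf, reduced SDDs correspond to reduced OBDDs.

An SDD is *normalized* if the primes and subs of each node at v are nodes at the two children of v. Any SDD can be closed under negation and normalized in polytime, by undoing trimming. Unreduced SDDs support `Apply`, conditioning and singleton forgetting in polytime (Darwiche 2011; Van den Broeck and Darwiche 2014).

### Approximation and Spare Variables

Throughout, 0 < ε ≤ 1/2, and N ≥ 4 bounds both the size of the input SDDs and the number of variables in their vtree.

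Let f be a function of $\mathbf X$, and let $\mathbf W$ be a possibly empty set of additional, *spare* variables. A random function $g(\mathbf X,\mathbf W)$ *approximates f with error ε* if, for every fixed $\mathbf x,\mathbf w$, the probability that $g(\mathbf x,\mathbf w)\ne f(\mathbf x)$ is at most ε. The expected error is then at most ε under every distribution on instantiations.

Our algorithms meet this definition. Our lower bounds hold already for a single function that errs on an ε fraction of instantiations. In both cases the error is additive, which de Colnet and Mengel (2020) call weak approximation.

## Approximate `Apply` on Proportional Vtrees

A vtree is *c-proportional* if, at each internal node, the left subtree has at most c times as many variables as the right subtree. Right-linear vtrees are 1-proportional and balanced vtrees are 2-proportional. A vtree whose left subtrees have at most c variables is c-proportional.

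**Theorem 1.** *Fix c ≥ 1. Given an SDD on a c-proportional vtree, a randomized algorithm computes, in time $(N/\varepsilon)^{O(1)}$, a reduced SDD on the same vtree that approximates it with error ε. The exponent depends only on c.*

For one decision node the idea is simple: overwrite the i-th sub, on a few instantiations, with the binary digits of i. Doing this throughout an SDD raises two difficulties. First, a modified prime must still fit into every partition in which it occurs. We ensure this by perturbing the *input*, in the same way for all primes. Second, remembering the index of every element along a path would multiply sizes. We remember only the sum of the indices.

Small subtrees will be handled exactly.

**Lemma 2.** *Fix c ≥ 1. On a c-proportional vtree with b variables, the reduced SDD of a function can be computed from its truth table in time $2^{O(b)}$.*

*Proof.* Compute the compressed decomposition from the table, and recurse on each prime and sub. We claim that there are at most $2^{(c+2)b}$ calls. Let the two subtrees have a and a′ variables, so that a ≤ ca′. By induction, the number of calls is at most
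$$1+2^a\,2^{(c+2)a}+2^a\,2^{(c+2)a'}.$$
Each term is at most $2^{(c+2)b}/4$, since $a+2\le(c+2)a'$ and $a+2\le(c+2)a$. Each call takes time $2^{O(b)}$, as do the final trimming and merging. ∎

Suppose that the leaves of a vtree are covered by disjoint proper subtrees, called *blocks*. The vtree nodes above the blocks are *upper nodes*. A *skeleton* is a normalized SDD in which blocks play the role of leaves: it has decision nodes at upper nodes and truth tables at blocks. Its size counts only the elements of its decision nodes.

A *head* is an upper node that is the root or a left child. Following right children from a head v gives
$$v=(L_1,(L_2,\dots,(L_d,Z_v)\dots)),$$
where each $L_i$ is a head or a block, and $Z_v$ is a block. We call this path the *spine* of v, and $Z_v$ its *tail*.

**Lemma 3.** *Let f have a skeleton of size at most q whose blocks are c-proportional and have at most b variables. Put $J=\lceil\log 2q\rceil$. Suppose that the tail of the root has at least $\log(2J/\varepsilon)$ variables, and that every other tail has at least $\log(2qJ/\varepsilon)$. Then a reduced SDD on the same vtree that approximates f with error ε can be computed in time $q^{O(1)}2^{O(b)}$.*

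*Proof.* For each left child v of an upper node, let $P_v$ be the set of primes of the skeleton at v. These sets have at most q members in total. For the root, let $P_v=\{f\}$.

The first step is to choose tags. For each head v, choose distinct instantiations $\tau(p,j)$ of $Z_v$, for $p\in P_v$ and $0\le j<J$. We call them the *tags of p*. The tails are large enough for this. Make each tag uniformly distributed by adding one random bit string, modulo 2, to all tags of the same tail. If v is not the root, also fix a model $\mathbf x_p$ of each $p\in P_v$.

The second step defines a map $\varphi_v$ on the instantiations of each such left child v. On a block it is the identity. For a head v and an instantiation $\mathbf x=(\mathbf x_1,\dots,\mathbf x_d,\mathbf z)$ of $L_1,\dots,L_d,Z_v$, write
$$\bar{\mathbf x}=(\varphi_{L_1}(\mathbf x_1),\dots,\varphi_{L_d}(\mathbf x_d),\mathbf z).$$
If v is not the root, set
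$$\varphi_v(\mathbf x)=\begin{cases}\mathbf x_p&\text{if }\mathbf z\text{ is a tag of }p\in P_v,\\ \bar{\mathbf x}&\text{if }\mathbf z\text{ is not a tag,}\end{cases}$$
and in all cases put $\hat p=p\circ\varphi_v$ for primes p at v. All primes at v are composed with the same map. Hence, whenever primes $p_1,p_2,\dots$ form a partition, the functions $\hat p_1,\hat p_2,\dots$ are mutually exclusive and exhaustive.

The third step works bottom-up. It splits each $\hat p$ into at most two disjoint, consistent *pieces*, and builds a compressed SDD for each piece. At a block, the only piece is p itself, and Lemma 2 applies.

Consider a head v, and assume that the pieces at $L_1,\dots,L_d$ have been built. In each decision node on the spine of v, replace every element $(p',s)$ by the elements $(\pi,s)$, where π ranges over the pieces of $\hat p'$. The new primes form a partition with at most $2q\le2^J$ members. Give the elements of the node distinct numbers modulo $2^J$, *assigning 0 to the element whose prime is satisfied by the all-false instantiation*.

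Starting from $p\in P_v$, an instantiation $\mathbf x$ selects one new element at each level of the spine and arrives at a truth table. The value of this table at $\mathbf z$ is $p(\bar{\mathbf x})$. Let $\sigma_p(\mathbf x)$ be the sum of the selected numbers modulo $2^J$, and define
$$t_p(\mathbf x)=1\iff \text{for some }j,\ \ \mathbf z=\tau(p,j)\text{ and bit }j\text{ of }\sigma_p(\mathbf x)\text{ is }1 .$$
If v is not the root, then $\hat p$ is true whenever $\mathbf z$ is a tag of p, so $t_p$ entails $\hat p$. We take $t_p$ and $\hat p\wedge\neg t_p$ as the pieces, discarding either if it is inconsistent. If v is the root, we define the output $g(\mathbf x)$ to be $t_f(\mathbf x)$ when $\mathbf z$ is a tag, and $f(\bar{\mathbf x})$ otherwise.

Let e be one of $t_p$, $\hat p\wedge\neg t_p$ and g. It has two properties.

1. Its value is determined by $\mathbf z$, the table reached, and the sum. In particular, on a tag of another prime $p''$, the function $\hat p$ has the constant value $p(\mathbf x_{p''})$.
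2. Its values on the J tags of p spell the bits of the sum, negated in the case of $\hat p\wedge\neg t_p$.

To represent e, create a node $[\gamma,\sigma]$ for each skeleton node γ on the spine and each sum σ. If γ is a table, $[\gamma,\sigma]$ is the function of $\mathbf z$ given by property 1, compiled by Lemma 2. If γ is a decision node, its element $(\pi,s)$ with number i contributes the element $(\pi,[s,\sigma+i])$. Then $[p,0]$ represents e, and its consistency can be tested in polytime.

This SDD is compressed. To see why, take any node $[\gamma,\sigma]$ and set all its variables outside $Z_v$ to false. Only elements numbered 0 are then selected, so by property 2 the values on the tags of p reveal σ. Nodes at the same level with different sums are therefore inequivalent, and the subs of each decision node have different sums.

There are at most 2q + 1 functions e. Each needs $O(q^2)$ elements on its spine and $O(q^2)$ tables, which gives the time bound. Trimming and merging yield the reduced SDD of g.

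Finally, fix a complete instantiation. If it does not assign a tag to any tail, then every $\varphi_v$ leaves it unchanged, and g agrees with f on it. The probability that it assigns a tag to some tail is at most
$$J\cdot\frac{\varepsilon}{2J}+qJ\cdot\frac{\varepsilon}{2qJ}=\varepsilon. \qquad ∎$$

*Proof of Theorem 1.* Normalize the input, obtaining size at most $q=N^{O(1)}$. Let $M=\lceil\log(2qJ/\varepsilon)\rceil$ and $b=(c+1)M$. If the vtree has at most b variables, use Lemma 2. Otherwise, take as blocks the maximal subtrees with at most b variables, and tabulate the SDD nodes at their roots. Every tail is the right child of a node with more than (c + 1)M variables, so it has more than M variables. Lemma 3 applies, and $2^{O(b)}=(N/\varepsilon)^{O(1)}$. ∎

For every choice of tags, at most an ε fraction of instantiations contain one. No randomness is needed, then, if error is measured under the uniform distribution.

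A polynomial dependence on 1/ε cannot be avoided in Theorem 1. The example of Van den Broeck and Darwiche (2014, Theorem 1) has an SDD of size $O(n^2)$ on a vtree $((\mathbf X,\mathbf Y),Z)$, where $\mathbf X$ and $\mathbf Y$ are right-linear with n variables each and Z is inessential. Its reduced SDD has size at least $2^n$. Replacing Z by a right-linear vtree on 2n variables makes the vtree 1-proportional, and an error below $2^{-4n}$ forces some outcome to be exact.

## Arbitrary Vtrees

In a general vtree, a tail may be a single variable, which leaves no room for tags. Enlarging every tail with new variables could take order $N\log(N/\varepsilon)$ of them. We next show that only the root needs new variables. All other tails can be assembled from the variables already present.

**Theorem 4.** *Given an SDD on any vtree, a randomized algorithm computes, in time $(N/\varepsilon)^{O(1)}$, a reduced SDD that approximates it with error ε. The output uses a new vtree with at most*
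$$\log(1/\varepsilon)+\log\log N+O(1)$$
*spare variables. This vtree depends only on the input vtree, N and ε.*

The proof rests on an exact restructuring. It is essential that the size of the resulting skeleton does not grow with the size of its tails, since the tails must hold tags for all of its primes.

**Lemma 5.** *Let M ≥ 1, and let f be given by an SDD whose vtree has more than 3M variables. Let W be a right-linear vtree on between 1 and M spare variables. In time polynomial in N and $2^M$, one can compute a vtree $(T',W)$ and a skeleton for f on it such that:*

- *all blocks are right-linear and have at most 3M variables;*
- *the tail of the root is W, and every other tail has at least M variables;*
- *the size of the skeleton is bounded by a fixed polynomial in N, independent of M.*

*Proof.* Close the SDD under negation and normalize it. Call its nodes at a vtree node v the *states* of v, keeping only f and ¬f at the root. Each vtree node has at most $Q=N^{O(1)}$ states.

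A *run* on an instantiation labels every vtree node with a state, subject to two local conditions. The label of a leaf is satisfied by the instantiation. The labels of the children of an internal node form an element of its label. By induction, a subtree has exactly one such labeling with a given top state if that state is satisfied, and none otherwise. Hence every instantiation has exactly one run. A labeling of some vtree nodes is *realized* if it occurs in a run. Dynamic programming on the vtree decides this and finds a witness in polytime, even when some variables have prescribed values.

A *region* is either the subtree ⟨v⟩ rooted at v, or the part ⟨v,w⟩ left after removing a proper subtree ⟨w⟩ from it. Its *boundary* is {v} or {v,w}, respectively. For a labeling η of the boundary, let $\delta_\eta$ be the function of the region's variables which says that η extends to a labeling obeying the local conditions at all nodes of the region. Pasting labelings together, and using the uniqueness of runs, gives the following property.

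> (∗) Suppose that the run on $\mathbf x$ has boundary labeling η. Replace the values of the region's variables by $\mathbf y$. The new run has boundary labeling η if and only if $\mathbf y$ satisfies $\delta_\eta$.

It follows that each realized $\delta_\eta$ belongs to a computable partition consisting of realized functions $\delta_{\eta'}$. Indeed, fix a witness for η outside the region, and take all labelings η′ that occur as the region's variables vary. By (∗), each $\mathbf y$ satisfies exactly one of these $\delta_{\eta'}$. Partitions are obtained from a fixed outside instantiation in a similar way by Bollig and Buttkus (2019) and Bollig and Farenholtz (2021).

We now build a vtree for each region, recursively. A region with at most 3M variables becomes a right-linear block. A larger region is split into regions $L_1,\dots,L_d,Z$, where 1 ≤ d ≤ 3 and Z has between M and 3M variables. Its vtree is $(L_1,(\dots,(L_d,Z)))$, with each part replaced by its own vtree.

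To find the split, note that a subtree with at least 2M variables has a proper subtree ⟨y⟩ with at least M and fewer than 2M variables, found by descending to larger children. We split ⟨v⟩ into ⟨v,y⟩ and Z = ⟨y⟩. For a region ⟨v,w⟩, let u′ be the first node on the path from v to w such that ⟨v,u′⟩ has at least M variables. Let u be its parent and t its sibling.

- If ⟨t⟩ has fewer than 2M variables, take Z = ⟨v,u′⟩ and $L_1$ = ⟨u′,w⟩. Here Z has fewer than 3M variables, so u′ ≠ w.
- Otherwise, choose y below t as above and take Z = ⟨y⟩. The other parts are ⟨t,y⟩, together with ⟨v,u⟩ if u ≠ v, and ⟨u′,w⟩ if u′ ≠ w.

The *cut* of a split region is the union of its boundary and the boundaries of its parts. It has at most six nodes. Each realized labeling κ of the cut defines a consistent *product*
$$D_\kappa=\delta^{L_1}_\kappa\wedge\dots\wedge\delta^{L_d}_\kappa\wedge\delta^Z_\kappa,$$
where each factor uses the restriction of κ to the boundary of that part.

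For realized η, the function $\delta_\eta$ is the disjoint disjunction of the $D_\kappa$ over all realized κ that extend η. To verify this, fix a witness for η outside the region. By pasting, $\mathbf y$ satisfies $D_\kappa$ exactly when the resulting run has cut labeling κ. The only node of the region that lies in no part is u, in the last case. Its local condition involves only cut nodes, and holds because κ is realized. The claim now follows from (∗) and the uniqueness of runs.

For a block, call the realized $\delta_\eta$ themselves its products. In every region, then, each realized $\delta_\eta$ is a disjunction of some members of a partition into at most $Q^6$ products.

Represent $D_\kappa$ by a chain of d decision nodes. The primes of the i-th node are the partition into products associated with $\delta_\kappa^{L_i}$. Primes that entail $\delta_\kappa^{L_i}$ have the next node of the chain as their sub, or the table of $\delta_\kappa^Z$ when i = d. The other primes have sub ⊥. Normalized constants take two elements per upper node.

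At most N regions are split, because their parts Z are disjoint. The construction therefore uses $O(NQ^{12})$ elements. Let T′ be the vtree built for the whole input vtree. Its products form a partition, and each entails f or ¬f. Pairing them with the constant tables ⊤ or ⊥ over W gives the root of the skeleton. Each table has at most $2^{3M}$ entries, and each entry is computed by dynamic programming. ∎

*Proof of Theorem 4.* Let $q=N^{O(1)}$ be the size bound of Lemma 5, and put
$$J=\lceil\log2q\rceil,\qquad M=\lceil\log(2qJ/\varepsilon)\rceil,\qquad r=\lceil\log(2J/\varepsilon)\rceil .$$
If there are at most 3M variables, use Lemma 2 on a right-linear vtree. Otherwise, use Lemma 5 with r spare variables, followed by Lemma 3. Since J = O(log N), the number r is as claimed. ∎

Running the polytime algorithms for unreduced SDDs first gives the following.

**Corollary 6.** *`Apply`, conditioning and singleton forgetting on reduced SDDs can be approximated with error ε, with a reduced result, in time $(N/\varepsilon)^{O(1)}$. On c-proportional vtrees, for fixed c, the vtree is unchanged. On other vtrees, it is changed and extended as in Theorem 4.*

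## How Many Spare Variables Are Needed?

Spare variables are useless for exact representation, because a reduced SDD never mentions a variable on which its function does not depend. One might therefore expect a better choice of vtree to remove them from Theorem 4. The next theorem shows that it cannot.

**Theorem 7.** *For every sufficiently large k there is a function $f(\mathbf X)$ of $n=50k2^k$ variables, with $\Pr[f]=\rho=2^{-2k-4}$, that has the following properties.*

1. *There is a reduced SDD α of size $n^{O(1)}$ such that $\alpha\wedge Y\equiv f\wedge Y$. Its variables are $\mathbf X$, the variable Y, and a set $\mathbf U$ of $\lceil\log6k\rceil$ further variables. Its vtree has a right-linear left subtree over $\mathbf X$ and a right-linear right subtree over the rest.*
2. *Let $\mathbf W$ be any set of variables disjoint from $\mathbf X$, and let $g(\mathbf X,\mathbf W)$ satisfy*
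$$\Pr[f\wedge g]\ge\rho/4\qquad\text{and}\qquad\Pr[\exists\mathbf W.g]\le2\rho .$$
*Then the reduced SDD of g has size $2^{\Omega(n/\log n)}$ on every vtree.*

The proof is given in the appendix, and obtains f by the probabilistic method. The special case g = f separates reduced from unreduced SDDs over all vtrees, a question discussed by Bova (2016). What we need here is that the bound withstands both errors and spare variables.

**Corollary 8.** *Let g use r spare variables and differ from $\alpha\wedge Y$ on at most an ε fraction of instantiations. Its reduced SDD has size $2^{\Omega(n/\log n)}$ on every vtree in each of the following cases:*

1. *$r\le\log(1/\varepsilon)-2\log n$;*
2. *r is arbitrary, $\varepsilon\le n^{-2}$, and g entails $\alpha\wedge Y$.*

*The same holds with the conditioning $\alpha|Y$ in place of $\alpha\wedge Y$.*

*Proof.* Let $\mathbf W$ consist of $\mathbf U$, Y and the spare variables. In both cases $\varepsilon\le n^{-2}\le\rho/4$, so $\Pr[f\wedge g]\ge\rho/2-\varepsilon\ge\rho/4$.

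In the second case, $\exists\mathbf W.g$ entails f. In the first case, each model of $\neg f\wedge\exists\mathbf W.g$ has an extension on which g errs. Hence
$$\Pr[\exists\mathbf W.g]\le\rho+2^{|\mathbf W|}\varepsilon\le\rho+24k\,2^r\varepsilon\le\rho+24k/n^2\le2\rho .$$
Theorem 7 applies. The same estimates hold for $\alpha|Y\equiv f$. ∎

Three consequences follow, and Table 1 collects them with the upper bounds.

First, without spare variables, approximating a conjunction with one literal to error $n^{-2}$ can require size $2^{\Omega(n/\log n)}$, even after optimal vtree search. For error $n^{-a}$ with constant a > 2, this remains true with (a − 2) log n spare variables, whereas a log n + log log n + O(1) of them give polynomial size.

Second, the leading term of Theorem 4 is optimal. Write λ = log(1/ε), and allow only λ − 3 log λ spare variables. Choose the largest k with $n\le\lambda^{3/2}$. The input has size $\lambda^{O(1)}$, so any polynomial in N/ε is $2^{O(\lambda)}$. By Corollary 8, the output has size $2^{\Omega(\lambda^{3/2}/\log\lambda)}$.

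Third, false positives are needed even on proportional vtrees. Adding unused variables to the right subtree makes the vtree of α 1-proportional, and the second case of Corollary 8 allows any number of them. Negating all functions shows that false negatives are needed for $\neg\alpha\vee\neg Y$.

| Input vtree | Output vtree | Spare variables | Error | Time $(N/\varepsilon)^{O(1)}$ |
|---|---|---|---|:-:|
| proportional | same | none | two-sided | √ |
| any | rearranged | log(1/ε) + log log N + O(1) | two-sided | √ |
| any | any | at most log(1/ε) − 3 log log(1/ε) | two-sided | • |
| proportional | any | any number | one prescribed side | • |

*Table 1: Approximate `Apply` with a reduced result. A √ marks an algorithm, and a • marks an unconditional worst-case lower bound on output size.*

## Conclusions

On balanced and other proportional vtrees, the exponential cost of reduction is a cost of exactness: every SDD is within additive error ε of a reduced SDD of size polynomial in N/ε. On arbitrary vtrees, the same is true after rearranging the vtree and adding log(1/ε) + log log N + O(1) spare variables, and the leading term of this number cannot be lowered. Neither result holds if errors are confined to one prescribed side.

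These results concern a single transformation and additive error. They do not give relative error for model counts, or a polynomial bound for a long sequence of `Apply` calls. Our lower bound also needs ε to be polynomially small. It remains open whether a growing number of spare variables is necessary for constant ε.

## Appendix: Proof of Theorem 7

We first construct f. We then show that a small reduced SDD takes a restricted form after a few variables of $\mathbf X$ are forgotten. Finally, we show that a sparse function of this form covers few models of f.

Put $m=2^k$, $\ell=6k$ and $K=2k+4$, so that $n=50km$ and $\rho=2^{-K}$. All linear algebra is over $\mathbb F_2$. Given an ℓ × n matrix H, and a K × n matrix $C_h$ for each *address* $h\in\mathbb F_2^\ell$, define
$$f(\mathbf x)=1\iff C_{H\mathbf x}\,\mathbf x=0 .$$
Computing an address from all variables follows the weighted sum function of Savický and Žák (2000). Rank conditions like the third one below are used by Ďuriš et al. (2004) and by de Colnet and Mengel (2020).

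**Lemma 9.** *For large k, the matrices can be chosen so that:*

1. *any 2k columns of H have rank at least k;*
2. *for each h, the rows of H and $C_h$ together are linearly independent;*
3. *stacking $C_h$ for any m distinct addresses, and keeping any n/9 or more columns, gives rank at least mK − 17.*

*Proof.* Choose all entries independently and uniformly.

If 2k given columns of H have rank below k, then at least k of them lie in the span of their predecessors, which has dimension below k. This has probability at most $2^{2k}(2^{k-\ell})^k=2^{2k-5k^2}$. For large k, there are at most $n^{2k}\le2^{4k^2}$ sets of columns.

The second condition fails with probability at most $2^\ell\,2^{\ell+K-n}$.

If the third condition fails, then 18 independent vectors of $\mathbb F_2^{mK}$ annihilate the chosen columns. For fixed addresses, columns and vectors, this has probability at most $2^{-18n/9}$. The union bound gives
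$$2^{\ell m}\cdot2^n\cdot2^{18mK}\cdot2^{-2n}=2^{-m(8k-72)}.$$
All three failure probabilities tend to zero. ∎

Fix such matrices. The second condition gives Pr[f] = ρ.

For the first part of Theorem 7, take the primes
$$p_{h,e}=[H\mathbf x=h]\wedge[f(\mathbf x)=e],\qquad h\in\mathbb F_2^\ell,\ e\in\{0,1\}.$$
They are consistent by the second condition, and so form a partition. Each has an OBDD of width at most $2^{\ell+K}=16m^8$, which maintains the partial sums of $H\mathbf x$ and $C_h\mathbf x$. Since $2^{|\mathbf U|}\ge\ell$, there are distinct functions $u_h(\mathbf U)$, one for each address. Give $p_{h,e}$ the sub $(Y\wedge e)\vee(\neg Y\wedge u_h)$. These subs are distinct and have OBDDs of size O(k). The resulting SDD α is reduced, has size $n^{O(1)}$, and satisfies $\alpha|Y\equiv f$.

For the second part, call a function $G(\mathbf X,\mathbf W)$ *R-separable* if the variables can be divided into sets $\mathbf A,\mathbf B,\mathbf Z,\mathbf O$ as follows.

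- Each of $\mathbf A$ and $\mathbf B$ contains at least n/9 variables of $\mathbf X$, and $\mathbf Z$ consists of 2k variables of $\mathbf X$.
- For every $\mathbf o$, the pairs $(\mathbf a,\mathbf b)$ can be partitioned into at most R rectangles P × Q such that $G(\mathbf a,\mathbf b,\mathbf z,\mathbf o)=G(\mathbf a',\mathbf b,\mathbf z,\mathbf o)$ for all $\mathbf a,\mathbf a'\in P$, all $\mathbf b\in Q$ and all $\mathbf z$.

Rectangles are a standard tool for SDD lower bounds (Pipatsrisawat and Darwiche 2010; Beame and Liew 2015). Compression will give us one partition that serves all $\mathbf z$ at once.

**Lemma 10.** *If $g(\mathbf X,\mathbf W)$ has a reduced SDD of size S, then $\exists\mathbf F.g$ is $(4S+4)^2$-separable for some set $\mathbf F$ that contains fewer than 2k variables of $\mathbf X$.*

*Proof.* Let $\mathcal N$ consist of the constants, the function g, all primes and subs of its SDD, and their negations. Then $|\mathcal N|\le4S+4$. Let $\mathcal N_v$ be the members that depend only on variables under the vtree node v.

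For $\psi\in\mathcal N_v$, all primes and subs of the compressed decomposition of ψ at v belong to $\mathcal N$. If ψ depends on at most one side of v, they are among ψ, ¬ψ and the constants. Otherwise ψ or ¬ψ is a decision node of the SDD. A reduced decision node depends on both sides of its vtree node, so that vtree node is v, and the claim follows. This has two consequences.

(a) *Forgetting all variables to the right of v in g, and instantiating all variables to its left, gives a member of $\mathcal N_v$.* This follows by induction from the root. Moving to a right child instantiates the left variables, which selects a sub. Moving to a left child forgets the right variables. The result is the negation of the unique prime whose sub is ⊥, or is ⊤ if there is no such prime.

(b) *If w is below v, each $\psi\in\mathcal N_v$ is a disjoint union of at most $|\mathcal N|$ rectangles between the variables under w and the other variables under v.* Expanding the decompositions along the path to w writes ψ as a disjoint disjunction of terms $\delta\wedge\psi'$, where $\psi'\in\mathcal N_w$ and δ has no variable under w. Group these terms by ψ′.

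In the rest of this proof, all counts refer to variables of $\mathbf X$. Walk down from the root, always entering the child with the larger count. Stop at the first node v that has at least n/4 variables to its left or at least 2k to its right. Its parent u has more than 3n/4 − 2k variables, so v has at least n/3 for large k.

Suppose that v is a right child. Then it has at least n/4 variables to its left and fewer than 2k to its right. Let $\mathbf A$ be everything to its left, and let $\mathbf F=\mathbf O$ be everything to its right. Divide the variables under v into $\mathbf Z$ and $\mathbf B$. By (a), the instantiations of $\mathbf A$ leave at most $|\mathcal N|$ distinct subfunctions of $\exists\mathbf F.g$. Each class of instantiations, paired with all instantiations of $\mathbf B$, is a rectangle as required.

Suppose that v is a left child. Let $\mathbf F$ be everything to the right of u, which has count below 2k, and choose $\mathbf Z$ to the right of v. Descend from v to a node w with between one third and two thirds of its count. Let $\mathbf A$ be the variables under w, let $\mathbf B$ be the other variables under v, and let $\mathbf O$ be the rest. Each $\mathbf o$ instantiates the variables to the left of u. By (a), this turns $\exists\mathbf F.g$ into a member of $\mathcal N_u$. That function has at most $|\mathcal N|$ primes, and on each prime it does not depend on $\mathbf A$ or $\mathbf B$. By (b), each prime splits into at most $|\mathcal N|$ rectangles. ∎

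The last lemma is an entropy argument in the spirit of the disjointness bound for product distributions (Babai, Frankl, and Simon 1986).

**Lemma 11.** *If G is R-separable, then*
$$\Pr[f\wedge G]\le\rho\,(\Pr[G]+\Delta),\qquad\text{where }\Delta=\sqrt{\frac{\log R+2\ell+34}{m}} .$$

*Proof.* By Lemma 9, some k variables of $\mathbf Z$ have independent columns in H. Keep these in $\mathbf Z$ and move the others to $\mathbf O$. The rectangle property is preserved. When multiplying by a matrix, regard a partial instantiation as the vector of its values on $\mathbf X$, with zeros in the unassigned positions.

Fix $\mathbf o$, and refine its rectangles according to the values of $H\mathbf a$ and $H\mathbf b$. This gives at most $R\,2^{2\ell}$ nonempty rectangles. Fix one of them, P × Q, and draw $\mathbf a\in P$ and $\mathbf b\in Q$ independently and uniformly. The address now depends only on $\mathbf z$, and the m addresses $h_{\mathbf z}$ are distinct. Define
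$$\xi_{\mathbf z}=C_{h_{\mathbf z}}\mathbf a,\qquad \zeta_{\mathbf z}=C_{h_{\mathbf z}}(\mathbf b+\mathbf z+\mathbf o).$$
Then f is true exactly when $\xi_{\mathbf z}=\zeta_{\mathbf z}$. Let $d_{\mathbf z}$ and $d'_{\mathbf z}$ be the total variation distances of $\xi_{\mathbf z}$ and $\zeta_{\mathbf z}$ from the uniform distribution on $\mathbb F_2^K$.

We first show that these distances are small on average. Write μ for the density of a set of instantiations. By Lemma 9, the map $\mathbf a\mapsto(\xi_{\mathbf z})_{\mathbf z}$ has rank at least mK − 17. Each of its values therefore has probability at most $2^{17-mK}/\mu(P)$. Subadditivity of entropy gives
$$\sum_{\mathbf z}\big(K-\mathrm{Ent}(\xi_{\mathbf z})\big)\le17+\log\frac1{\mu(P)} .$$
The same holds for $\zeta_{\mathbf z}$ and Q. Pinsker's inequality gives $d_{\mathbf z}\le\sqrt{(K-\mathrm{Ent}(\xi_{\mathbf z}))/2}$, and likewise for $d'_{\mathbf z}$. By concavity of the square root,
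$$\frac1m\sum_{\mathbf z}(d_{\mathbf z}+d'_{\mathbf z})\le\sqrt{\frac{34+\log(1/\mu(P\times Q))}{m}} .$$
When rectangles are weighted by density, the mean of $\log(1/\mu(P\times Q))$ is at most $\log R+2\ell$. The mean of $d_{\mathbf z}+d'_{\mathbf z}$, over rectangles and over $\mathbf z$, is thus at most Δ.

Now fix $\mathbf z$ as well as the rectangle, and define
$$\theta(y)=\max\{0,\ 1-\Pr[\xi_{\mathbf z}=y]/\rho\}.$$
This function takes values in [0,1], and its mean under uniform y is $d_{\mathbf z}$. Hence the mean of $\theta(\zeta_{\mathbf z})$ is at most $d_{\mathbf z}+d'_{\mathbf z}$. Within the rectangle, G depends only on $\mathbf b$. Given $\mathbf b$, the function f is true with probability at least $\rho(1-\theta(\zeta_{\mathbf z}))$. Therefore, conditioned on $\mathbf o$, $\mathbf z$ and the rectangle,
$$\Pr[f\wedge\neg G]\ge\rho\,\big(\Pr[\neg G]-d_{\mathbf z}-d'_{\mathbf z}\big).$$
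Averaging gives the unconditional bound $\Pr[f\wedge\neg G]\ge\rho(\Pr[\neg G]-\Delta)$. Subtracting it from Pr[f] = ρ proves the lemma. ∎

To finish the proof of Theorem 7, let g be as in its second part, with a reduced SDD of size S. Take $G=\exists\mathbf F.g$ from Lemma 10. Since g entails G, we have $\Pr[f\wedge G]\ge\rho/4$. Forgetting one variable at most doubles the fraction of models, so
$$\Pr[G]\le2^{2k-1}\Pr[\exists\mathbf W.g]\le2^{2k}\rho=1/16 .$$
Lemma 11 now forces Δ ≥ 3/16 for $R=(4S+4)^2$. That is,
$$2\log(4S+4)\ge\frac{9m}{256}-12k-34 .$$
Hence $S=2^{\Omega(m)}=2^{\Omega(n/\log n)}$. ∎
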